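# Lot-sizing with banked and rolling emission caps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-item lot-sizing when emissions are limited throughout the planning horizon. Costs are concave and nondecreasing, and emissions are piecewise linear, concave and nondecreasing. If unused allowances can be banked, up to arbitrary limits, we give a fully polynomial time approximation scheme (FPTAS) that violates no cap. It handles global, cumulative or periodic caps and any number of production modes. If instead a cap applies to every window of $R$ consecutive periods, with $R$ part of the input, the problem is universal: every bounded mixed 0-1 linear programme can be represented with one mode, a time-invariant cap and time-varying fixed-plus-linear emissions. Finding a feasible plan is then strongly NP-hard. With linear emissions and $T$ periods, it is NP-hard to approximate the costs within a factor $2^{\log^{1-\delta}T}$, for any fixed $\delta\in(0,1)$. The FPTAS and this lower bound also hold for cumulative and rolling limits, respectively, on the average linear emissions per unit produced. Finally, we give a polynomial time approximation scheme for rolling caps on total emissions that may be exceeded by a factor $1+\varepsilon$. It cannot be made fully polynomial unless P = NP.

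## 1 Introduction

Emission regulation prescribes both how much a firm may emit and when. In a scheme such as the European Union Emissions Trading System, allowances are surrendered at regular dates and unused ones are banked. An operating permit, on the other hand, may limit the emissions in every twelve consecutive months. In both cases, a production plan has to satisfy many overlapping emission constraints.

Benjaafar et al. (2013) added a single, global emission cap to the economic lot-sizing model. Retel Helmrich et al. (2012) proved that this problem is NP-hard and gave an FPTAS. Their scheme rests on the fact that some optimal plan has at most one *double-sourcing* period, in which there is both incoming stock and production. With many caps this is no longer true, and a dynamic programme has to follow two continuous quantities, the stock and the unused allowances. Rounding either of them can destroy feasibility.

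In this paper, we show that the approximability of the problem depends on how the caps are linked over time. For banked caps, we give an FPTAS that satisfies all demands and caps exactly. It allows concave costs, piecewise linear concave emissions, several production modes, limits on the bank and purchases of allowances. The main observation is that an optimal plan can be cut at the periods in which the stock is zero or the bank is empty or full. At these periods one number describes the state, and between two of them at most two production or purchase decisions are nonzero.

For rolling caps, we show that uncapacitated single-item lot-sizing can represent every bounded mixed 0-1 linear programme, if emission rates vary over time and the window length is part of the input. Feasibility is therefore strongly NP-hard. With linear emissions, feasibility is a linear programme, but no constant or polylogarithmic approximation ratio is possible unless P = NP. If the caps also vary over time, feasibility is NP-hard for windows of eight periods. We complement this with an algorithm for arbitrary time-varying rolling caps on total emissions. For fixed $\varepsilon$, it runs in polynomial time and exceeds both the optimal costs and the caps by at most a factor $1+\varepsilon$.

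The distinction between periodic, cumulative, global and rolling constraints is due to Absi et al. (2013). They limit the average emissions per unit produced, solve the periodic case in polynomial time and prove the other three NP-hard. Our results separate two of their hard cases: the cumulative one has an FPTAS, whereas the rolling one is hard to approximate. To our knowledge, neither was known. Absi et al. (2016) add set-up emissions to the periodic case, and Romeijn et al. (2014) consider separate caps on consecutive parts of the horizon. See Brahimi et al. (2017) for a survey, and Gao et al. (2021) for FPTASes for the knapsack problem with cumulative capacities.

We use several earlier ideas. Maximising the stock that a cost budget can buy comes from the FPTASes of Van Hoesel and Wagelmans (2001) for capacitated lot-sizing. Cutting extreme solutions at bounds of the state goes back to Florian and Klein (1971) and Love (1973). Our summary of past emissions resembles the sliding-window counters of Datar et al. (2002) and Lee and Ting (2006). The universality theorem is in the spirit of De Loera and Onn (2006), although the construction is different.

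Section 2 defines the two problems and Section 3 contains the complexity results. Section 4 derives the structural properties on which the algorithms of Section 5 are based. Section 6 concludes.

## 2 Problem definition

There are $T$ periods with demands $d_t\ge0$, and $M$ production modes. A *plan* consists of production quantities $x_{tm}$ and purchases of allowances $q_t$, which we call *activities*. Purchases may be forbidden in any or all periods. Without caps, the model is

$$\min\ \sum_{t=1}^T\Big(\sum_{m=1}^M p_{tm}(x_{tm})+g_t(q_t)+h_t(I_t)\Big)\tag{1}$$

$$\text{s.t.}\quad I_t=I_{t-1}+\sum_{m=1}^M x_{tm}-d_t,\qquad I_0=0,\qquad x_{tm},q_t,I_t\ge0.\tag{2}$$

All data are rational. The cost functions are concave, nondecreasing and zero at zero. At rational points they have rational values that can be computed in polynomial time. We write $opt$ for the optimal costs. The emissions in period $t$ are

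$$e_t=\sum_{m=1}^M\hat p_{tm}(x_{tm})+\hat h_t(I_t).$$

We consider two kinds of emission functions.

- *Absolute emissions.* Each function is zero at zero. For positive arguments it is the minimum of a given list of affine functions, its *pieces*, with nonnegative intercepts and slopes. This includes fixed-plus-linear emissions.
- *Net emissions.* Each $\hat p_{tm}$ is linear, with a slope of either sign, and $\hat h_t=0$. The slope is the emission rate minus the permitted average rate, as in Absi et al. (2013).

In **ELS-B** (economic lot-sizing with banking), the firm receives $a_t\ge0$ allowances in period $t$ and may carry over at most $L_t\in[0,\infty]$. We add to (1)–(2) the constraints

$$B_t:=\min\{L_t,\ B_{t-1}+a_t+q_t-e_t\}\ge0,\qquad t=1,\dots,T,\tag{3}$$

where $B_0=L_0=0$. For net emissions we assume $L_t\in\{0,\infty\}$. Expanding the recursion shows that (3) is equivalent to

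$$\sum_{\tau=s+1}^t(e_\tau-q_\tau-a_\tau)\le L_s,\qquad 0\le s<t\le T.\tag{4}$$

Without purchases, $L_t=\infty$ gives cumulative caps, and a global cap if only $a_1$ is positive. Taking $L_t=0$ gives periodic caps, which include arbitrary production capacities. Net emissions with $a_t=0$ and $L_t=\infty$ give the cumulative model of Absi et al. (2013).

In **ELS-R** (economic lot-sizing with rolling caps), there are no purchases. Given a window length $R\le T$ and caps $C_s\ge0$, we replace (3) by

$$\sum_{t=s}^{s+R-1}e_t\le C_s,\qquad s=1,\dots,T-R+1.\tag{5}$$

Net emissions with $C_s=0$ give the rolling model of Absi et al. (2013). For absolute emissions, a plan is *$\rho$-feasible* if it satisfies (2), and (5) with $\rho C_s$ in place of $C_s$.

## 3 Complexity results

We show that rolling caps can carry out a simple kind of computation. A *register programme* has registers $y_1,\dots,y_n\in[0,1]$ and a sequence of instructions of three types:

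- *test*$(\alpha,b)$, with $\alpha\in\mathbb Z^n$ and $b\in\mathbb Z$, requires $\alpha\cdot y=b$;
- *binary*$(j)$ requires $y_j\in\{0,1\}$;
- *release*$(J)$ lets the registers in $J$ take new values in $[0,1]$.

A *run* is a choice of initial and new values that meets all requirements. Without releases, a run is just a vector $y$.

**Theorem 1** *From a register programme, one can construct in polynomial time a single-mode instance of ELS-R with fixed-plus-linear absolute emissions, $R=2n+2$ and caps in $\{n+1,2n+2\}$, such that the following holds.*

*(i) The instance is feasible if and only if the programme has a run. If there are no binary instructions, the emissions are linear.*

*(ii) If there are no releases, all caps equal $n+1$. For certain positive integers $\pi_t$, the map $y(x)=(x_2/\pi_2,x_4/\pi_4,\dots,x_{2n}/\pi_{2n})$ is then a bijection from the feasible plans to the runs.*

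*(iii) Suppose, in addition, that all test data are in $\{0,\pm1\}$. Then all data of the instance are ratios of integers that are polynomially bounded in $T$, and the demands have a common denominator of this size. For an absolute constant $\gamma$ and every $(1+T^{-\gamma})$-feasible plan $x$, the vector $y(x)$ satisfies each test up to an error $1/(8n)$, and each binary register is within $1/(4n)$ of $0$ or $1$.*

**Proof** See Appendix A. □

After scaling and adding slack variables, the feasible set of any bounded mixed 0-1 linear programme has the form

$$Y=\{y\in[0,1]^n: Ay=b,\ y_j\in\{0,1\}\text{ for }j\in J\},$$

with $A$ and $b$ integer. This is the set of runs of a programme without releases, so we obtain the following.

**Corollary 2** *For every such $Y$, one can construct in polynomial time a single-mode instance of ELS-R, with fixed-plus-linear emissions and a time-invariant cap, whose feasible plans are mapped bijectively onto $Y$ by a scaled coordinate projection.*

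**Theorem 3** *Fix $\delta\in(0,1)$. The following holds for ELS-R with one mode and time-varying emission functions. Except in (b), $R$ is part of the input.*

*(a) With fixed-plus-linear absolute emissions and a time-invariant cap, feasibility is strongly NP-hard. It is also NP-hard to distinguish feasible instances from those without a $(1+T^{-\gamma})$-feasible plan.*

*(b) With fixed-plus-linear absolute emissions, $R=8$ and caps in $\{4,8\}$, feasibility is NP-hard.*

*(c) With linear absolute emissions and a time-invariant cap, it is NP-hard to find, for a feasible instance, a $(1+T^{-\gamma})$-feasible plan with costs at most $2^{\log^{1-\delta}T}\,opt$. This holds even if the only costs are set-up costs in $\{0,1\}$.*

*(d) With net emissions, $C_s=0$, set-up costs and linear holding costs, it is NP-hard to find a feasible plan with costs at most $2^{\log^{1-\delta}T}\,opt$.*

**Proof** (a) It is NP-hard to decide whether a system of equations $y_i+y_j+y_k=1$ has a binary solution (one-in-three satisfiability; Garey and Johnson, 1979). Apply Theorem 1 to this system. A solution gives a feasible plan. Conversely, let $x$ be $(1+T^{-\gamma})$-feasible. By (iii), rounding $y(x)$ gives a binary vector that satisfies each equation up to an error $7/(8n)<1$, and hence exactly.

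To obtain small integer data, round all emission coefficients down to a common, polynomially bounded denominator, with relative error at most $T^{-\gamma}/2$. Feasible plans stay feasible, and every feasible plan of the rounded instance is $(1+T^{-\gamma})$-feasible for the original one. A change of units now makes all data polynomially bounded integers.

(b) Consider a subset sum instance with positive integers $\alpha_1,\dots,\alpha_r$ and target $A\geq1$. Use three registers and first test $y_1=0$. For $k=1,\dots,r$, use the instructions

$$\text{release}(\{2,3\});\quad\text{binary}(3);\quad\text{test }Ay_2=Ay_1+\alpha_ky_3;\quad\text{release}(\{1\});\quad\text{test }y_1=y_2.$$

Finally, test $y_1=1$. A run exists if and only if some subset has sum $A$. Apply Theorem 1(i).

(c) Consider a formula that is an AND of clauses, where each clause is an OR of terms and each term is an AND of unnegated variables. Dinur and Safra (2004) prove that, for formulas of size $s$ and every fixed $\delta'>0$, it is NP-hard to approximate the minimum number of true variables in a satisfying assignment within a factor $2^{\log^{1-\delta'}s}$.

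Take a register $v_i$ for each variable, a register $w_k$ for each occurrence of a term, and a register $r_{ik}$ for each variable $i$ in term $k$. Test $\sum_k w_k=1$ over the terms of each clause, and test $v_i-w_k-r_{ik}=0$. In the instance of Theorem 1, give period $2j$ set-up cost 1 if register $j$ is one of the $v_i$. All other costs are zero.

A satisfying assignment gives a run, by selecting one true term per clause. The costs of the corresponding plan equal the number of true variables. Conversely, let $x$ be $(1+T^{-\gamma})$-feasible. In $y(x)\geq0$, each clause has a term with $w_k\ge7/(8n)$. Every variable of this term has $v_i\ge w_k-1/(8n)>0$, so its set-up is paid for. The paid set-ups therefore form a satisfying assignment. Since $T$ is polynomial in $s$, the claim follows with $\delta'=\delta/2$.

(d) See Appendix B. □

The next result shows that our FPTAS cannot be extended to two banks. The argument follows the familiar one for the two-dimensional knapsack problem (see Kellerer et al., 2004).

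**Theorem 4** *If periodic caps and a global cap are imposed together, there is no FPTAS unless P = NP. This holds even with one mode, linear absolute emissions and unit set-up costs as the only costs.*

**Proof** It is NP-hard to decide whether exactly $k$ of the positive integers $\alpha_1,\dots,\alpha_T$ have sum $A$. Let $H=1+\sum_t\alpha_t$. Period $t$ has cap $H+2\alpha_t$ and emission rate $(H+2\alpha_t)/(H+\alpha_t)<2$, so it can produce at most $H+\alpha_t$. The only demand is $d_T=kH+A$, and the global cap is $kH+2A$.

At least $k$ set-ups are needed. Suppose that $k$ suffice, and let $\sigma$ be the sum of their $\alpha_t$. Then $\sigma\ge A$, and at most $\sigma-A$ units of their capacity are unused. If $\sigma>A$, the emissions exceed $kH+2\sigma-2(\sigma-A)=kH+2A$. Hence $\sigma=A$. Conversely, full production in $k$ periods with $\sigma=A$ is feasible. An FPTAS with $\varepsilon=1/(T+1)$ would thus decide the question. □

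## 4 Structural properties

A *linearisation* chooses, for each absolute emission function, either one of its pieces, or the value zero together with the restriction that the argument is zero. Net emissions are left as they are. Let $\bar e_t$ be the resulting affine expression for the emissions in period $t$. The restrictions, (2), and (4) or (5) with $\bar e$ in place of $e$ define a polyhedron $Q$ in the space of activities.

**Theorem 5** *Every feasible instance of ELS-B or ELS-R has an optimal plan that is a vertex of $Q$ for some linearisation. Its nonzero activities and inventories lie in $[2^{-\ell},2^\ell]$, for an integer $\ell$ that is polynomial in, and computable from, the input size.*

**Proof** We have $\bar e_t\ge e_t$ on $Q$, so every point of $Q$ is feasible. Conversely, every feasible plan lies in one of the finitely many polyhedra $Q$. The costs are concave and nonnegative. A concave function that is bounded below on a nonempty polyhedron without lines attains its minimum at a vertex (Rockafellar, 1970, Corollary 32.3.4). The bounds follow from Cramer's rule. □

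From now on, we fix such a plan $(x^*,q^*,I^*)$ and its linearisation. For ELS-B, let $\bar B_t$ be its bank, computed from (3) with $\bar e$ in place of $e$. We call $t\in\{0,\dots,T\}$ a *break* if $I_t^*=0$, or $\bar B_t\in\{0,L_t\}$, or $t=T$.

**Theorem 6** *In ELS-B, if $s<t$ are consecutive breaks, then at most two activities of the optimal plan are positive in periods $s+1,\dots,t$. In ELS-R, at most two are positive in each period.*

**Proof** For ELS-B, suppose that three are positive. If we change these three, the changes in total production and in $\sum_{\tau=s+1}^t(\bar e_\tau-q_\tau)$ are two linear forms in three variables. Choose a nonzero direction in which both vanish, and take a small step in this direction or its opposite.

For $s<\tau<t$, the inequalities $I_\tau>0$ and $0<\bar B_\tau<L_\tau$ still hold, so no allowances are forfeited in these periods. Hence $I_t$ and $\bar B_t$ do not change, and neither does anything outside periods $s+1,\dots,t$. Only positive quantities change, so the zero restrictions remain satisfied. Both new plans lie in $Q$, which is impossible at a vertex.

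For ELS-R, use the same argument within one period, keeping its total production and $\bar e_t$ fixed. □

Next, consider a plan for periods $1,\dots,s$ that satisfies (2) and ends with stock $U$. Let $X_\tau$ and $D_\tau$ denote cumulative production and demand. To *trim* the plan to $u\in[0,U]$, replace each $X_\tau$ by $\min\{X_\tau,D_s+u\}$. Keep the purchases, and keep the proportions of the modes within each period.

**Theorem 7** *The trimmed plan satisfies (2) and ends with stock $u$, and no activity or inventory increases. With absolute emissions, no $e_\tau$ increases and no $B_\tau$ decreases. With net emissions, trimming preserves (3).*

**Proof** The first statement follows from $D_\tau\le D_s+u\le X_s$ and the fact that truncating a nondecreasing sequence does not increase its increments. The second follows from monotonicity.

For net emissions, let $v$ be the first period that changes. Its production is multiplied by some $\alpha\in[0,1]$, and there is no later production. The inequality $B_{v-1}+a_v+q_v-\alpha e_v\ge0$ holds for $\alpha=0$ and $\alpha=1$, and therefore in between. Later emissions are zero, so the bank stays nonnegative. □

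## 5 Algorithms

Both algorithms round the costs and solve small continuous subproblems exactly. We describe these two steps first. Throughout, $0<\varepsilon\le1$.

### 5.1 Rounding the costs

Let $G$ consist of zero and the numbers $2^{-\ell}(1+\varepsilon)^k$, $k=0,1,\dots$, up to the first one that is at least $2^\ell$. Thus $|G|=O(\ell/\varepsilon)$. We only consider plans whose activities and inventories are at most $\max G$. Let $v^\uparrow$ be the smallest element of $G$ that is at least $v$.

The objective has $N=T(M+2)$ terms $f(v)$. Let $Z$ be the largest value $f(v^\uparrow)$ over the terms of the optimal plan. There are at most $N|G|$ candidates for $Z$. We run the algorithms for each candidate and return the cheapest plan found.

Put $\Delta=\varepsilon Z/N$, or $\Delta=1$ if $Z=0$. The *score* of a term is $\lceil f(v^\uparrow)/\Delta\rceil$, and the score of a plan is the sum over its terms. The costs of a plan are at most $\Delta$ times its score, and trimming does not increase the score.

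By concavity and Theorem 5, each term of the optimal plan satisfies $f(v^\uparrow)\le(1+\varepsilon)f(v)$. For the correct $Z$, the score $b^*$ of this plan therefore satisfies

$$\Delta b^*\le(1+\varepsilon)\,opt+\varepsilon Z\le(1+\varepsilon)^2opt,\qquad b^*\le K:=N\lceil N/\varepsilon\rceil.\tag{6}$$

This also holds for $Z=0$, since then $b^*=0$.

### 5.2 Extending a partial plan

An *extension problem* is given by periods $s<t$, numbers $U,V\ge0$, a score budget, and at most two activities in periods $s+1,\dots,t$. We choose an initial stock $u\in[0,U]$ and levels $w_1,w_2$ of these activities. All other activities are zero. In periods $s+1,\dots,t$, demand must be met and the total score must be within the budget. The bank is modelled by variables with

$$B_s=V,\qquad 0\le B_\tau\le L_\tau,\qquad B_\tau\le B_{\tau-1}+a_\tau+q_\tau-e_\tau\qquad(s<\tau\le t).\tag{7}$$

There are three types of objective:

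1. maximise $B_t$ subject to $I_t=0$;
2. maximise $I_t$;
3. maximise $I_t$ subject to $B_t=L_t$ (used only if $0<L_t<\infty$).

Each can be solved exactly in polynomial time, as follows. Every argument of a cost or emission function is affine in $(u,w_1,w_2)$. Consider the planes on which a nonconstant argument equals an element of $G$ or a point where two pieces of its emission function cross. There are polynomially many planes in dimension at most three, so the relatively open faces of their arrangement can be listed in polynomial time.

Keep the faces on which all arguments lie in $[0,\max G]$. On each of them, the score is constant and every $e_\tau$ is affine. Discard the faces that exceed the budget. For each remaining face, substitute the affine expressions in (7) and solve the resulting bounded linear programme over the closure of the face.

Scores and emission functions are lower semicontinuous. On the closure, they are therefore at most the expressions that hold on the face, so every solution found is feasible for the extension problem. Conversely, every feasible point lies in one of the faces. The best solution found is thus optimal.

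### 5.3 FPTAS for banked caps

**Theorem 8** *For ELS-B with absolute emissions, or with net emissions and $L_t\in\{0,\infty\}$, there is an algorithm that either reports correctly that the instance is infeasible or finds a feasible plan with costs at most $(1+\varepsilon)\,opt$. Its running time is polynomial in the input size and $1/\varepsilon$.*

A *state* $(t,b,i)$ consists of a period $t$, a score $b\in\{0,\dots,K\}$ and a type $i\in\{1,2,3\}$. A state that has been reached holds one pair $(U,V)$. For type 1 we have $U=0$, for type 2 we have $V=0$, and for type 3 we have $V=L_t$. Initially, only $(0,0,1)$ has been reached, and it holds $(0,0)$.

We process $t=1,\dots,T$. To compute $(t,b,i)$, consider every reached state $(s,b',i')$ with $s<t$ and $b'\le b$, and every choice of at most two activities in periods $s+1,\dots,t$. Solve the extension problem of type $i$, with the pair held by $(s,b',i')$ and budget $b-b'$. If any of these problems is feasible, the state is reached. The largest objective value becomes the free entry of its pair, and we store the corresponding predecessor and solution.

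Finally, take a reached state of period $T$ with the smallest score and construct a plan by backtracking. If no state of period $T$ is reached for any $Z$, report infeasibility.

#### Correctness of the approximation

First, we show that every reached state $(t,b,i)$ with pair $(U,V)$ has the following property:

> For every $u\in[0,U]$, there is a feasible plan for periods $1,\dots,t$ with score at most $b$, final stock $u$ and final bank at least $V$.

This holds for the initial state. For any other state, the predecessor supplies a plan that ends with exactly the initial stock of the stored extension. Append the extension. The actual bank (3) is at least the variable in (7) in every period, so we obtain the property for $u=U$. Theorem 7 gives it for smaller $u$. Here we use that type 3 occurs only with absolute emissions. In particular, every plan that the algorithm returns is feasible.

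Second, suppose that the instance is feasible and that $Z$ is correct. Let $b_t$ be the score of the optimal plan in periods $1,\dots,t$. Give a break $t<T$ type 1 if $I_t^*=0$, otherwise type 2 if $\bar B_t=0$, and otherwise type 3. We claim that the state with period $t$, score $b_t$ and this type is reached, and that its pair satisfies

$$U\ge I_t^*,\qquad V\ge\bar B_t.\tag{8}$$

This holds for $t=0$. Let $s<t$ be consecutive breaks, and assume (8) for $s$. By Theorem 6, the optimal plan uses at most two activities in periods $s+1,\dots,t$. Take these activities, $u=I_s^*$, and $B_\tau=\bar B_\tau$ for $s<\tau\le t$. Since $e_\tau\le\bar e_\tau$, this is a feasible solution of an extension problem that the algorithm considers, with budget $b_t-b_s$. One inequality in (8) then follows from maximisation, and the other holds with equality by the choice of type.

The same step, with type 2, reaches $(T,b^*,2)$. By (6), the returned plan costs at most $(1+\varepsilon)^2opt$. It remains to replace $\varepsilon$ by $\varepsilon/3$.

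#### Running time

For each $Z$ we solve $O(T^4M^2K^2)$ extension problems. Since stocks and allowances are never rounded, we must also bound the lengths of the numbers.

In each linear programme, all data have polynomial length, except possibly the free entry $\chi$ of the predecessor's pair. This entry occurs only on the right-hand side. Every coordinate of a basic solution, and its objective value, therefore has the form $\alpha+\alpha'\chi$, where the lengths of $\alpha$ and $\alpha'$ are bounded by a polynomial that does not depend on $\chi$. So each extension *adds* at most a fixed polynomial to the length of the larger of the numerator and denominator. A chain of predecessors has at most $T$ extensions, and hence all stored numbers have polynomial length.

To construct the plan, join the stored extensions from left to right, trimming before each is appended. Each resulting cumulative production quantity is a cumulative demand plus a stock level from a stored solution. The proportions of the modes in a period come from one stored solution. This also takes polynomial time, which proves Theorem 8. □

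### 5.4 Approximation scheme for rolling caps

**Theorem 9** *For every feasible instance of ELS-R with absolute emissions, a $(1+\varepsilon)$-feasible plan with costs at most $(1+\varepsilon)\,opt$ can be found in time $(R+1)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input size.*

Assume that $\varepsilon\le1/8$ is a power of two, where negative exponents are allowed. Let $\varphi_t$ be the smallest cap of a window containing $t$, rounded down to a power of two. Put $\varphi_t=0$ if that cap is zero. A *level* $E_t$ for period $t$ is a multiple of $\varepsilon\varphi_t/R$ in $[0,2\varphi_t]$. Rounding the emissions of the optimal plan up gives levels whose sum over window $s$ is at most $(1+\varepsilon)C_s$. We construct a test for sequences of levels that needs little memory.

The *scale* of a window with $C_s>0$ is the power of two $\Phi$ with $\Phi\le C_s<2\Phi$. Period $t$ is *active* for $\Phi$ if $\varepsilon\Phi\le\varphi_t\le\Phi$. Each period is active for at most $1+\log_2(1/\varepsilon)$ scales.

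Consider a window $s$ of scale $\Phi$. A period in it is inactive for $\Phi$ exactly if it lies in a window with cap below $\varepsilon\Phi$. All windows have the same length, so such a window covers a prefix or a suffix of window $s$. The active periods of window $s$ therefore form an interval, possibly empty, which we call its *core*. The rest is covered by at most two windows with caps below $\varepsilon C_s$.

For each scale $\Phi$ and each maximal interval of periods active for it, let $S_t$ be the sum of the levels from the start of that interval up to $t$. Place one *mark* of scale $\Phi$ on period $t$ for each multiple of $\varepsilon\Phi$ in $(S_t-E_t,S_t]$. On every subinterval, $\varepsilon\Phi$ times the number of marks differs from the sum of the levels by less than $\varepsilon\Phi$. We *accept* a sequence of levels if every window $s$ with positive cap and scale $\Phi$ satisfies

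$$\varepsilon\Phi\cdot(\text{number of marks of scale }\Phi\text{ in its core})\le(1+2\varepsilon)C_s.\tag{9}$$

We check (9) in the last period of the core. It fails if the core has $3/\varepsilon$ marks or more. It is therefore enough to remember, for each currently active scale, $S_t$ modulo $\varepsilon\Phi$ and the positions of the latest $3/\varepsilon$ marks, forgetting marks outside the last $R$ periods. We call this information the *memory*.

A state of the dynamic programme consists of a period, a score $b\le K$ and a memory. It holds the largest final stock $U$ found for it. To move from $t-1$ to $t$, choose a level $E_t$ that causes no violation of (9), at most two modes and a score budget. Then maximise $I_t$ subject to the budget, $e_t\le E_t$ and an initial stock in $[0,U]$. This is a one-period extension problem of type 2, with $V=L_t=0$ and $a_t=E_t$. We finish by backtracking from a reached state of period $T$ with the smallest score.

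#### Correctness of the approximation

We first show that an accepted sequence has sum at most $(1+7\varepsilon)C_s$ over each window $s$. Use induction over the windows in order of increasing cap. If $C_s=0$, all levels in the window are zero. Otherwise, the core contributes at most $(1+3\varepsilon)C_s$ by (9). The remaining periods contribute at most $2(1+7\varepsilon)\varepsilon C_s\le4\varepsilon C_s$ by induction.

By Theorem 7, the stored extensions can be joined into a plan with $e_t\le E_t$ for an accepted sequence, without increasing the score. This plan is $(1+7\varepsilon)$-feasible.

The rounded levels of the optimal plan are accepted, because the left-hand side of (9) is at most $(1+\varepsilon)C_s+\varepsilon\Phi$. By Theorem 6 and induction on $t$, the state with their memory and score $b_t$ is reached with $U\ge I_t^*$. By (6), the returned plan costs at most $(1+\varepsilon)^2opt$. Rescaling $\varepsilon$ gives the stated guarantee.

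#### Running time

The level of a period that is active for $\Phi$ is a multiple of $\varepsilon^2\Phi/R$, so there are $R/\varepsilon$ possible residues. The number of memories per period is thus at most

$$\big((R/\varepsilon)(R+1)^{3/\varepsilon}\big)^{1+\log_2(1/\varepsilon)}.$$

The work per state is polynomial in the input size and $1/\varepsilon$, and the lengths of the numbers are bounded as in Section 5.3. This proves Theorem 9. □

By Theorem 3(a), the running time cannot be polynomial in $1/\varepsilon$ when $R$ is part of the input, unless P = NP. For fixed $R$ it can: use the last $R-1$ levels as the memory, and accept if every window has sum at most $(1+\varepsilon)C_s$. By Theorem 3(b), the tolerance on the caps is still needed in that case.

## 6 Conclusions & further research

Banked and rolling caps both generalise a global cap, but their computational consequences are very different. With one bank, concave costs and piecewise linear concave emissions, lot-sizing has an FPTAS that respects every cap. With a rolling cap and time-varying emission rates, it can represent any bounded mixed 0-1 linear programme. For absolute emissions, a fixed tolerance on the caps restores polynomial time approximation.

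We require piecewise linear emissions in order to compute exactly, whereas Retel Helmrich et al. (2012) allow general concave emissions under one cap. Our polynomials have high degree and we have not tested the algorithms, so a fast implementation for fixed-plus-linear data would be of interest. We also leave open the approximability with exact rolling caps when the emission rates are time-invariant, or when the emissions are linear and $R$ is fixed.

## A Proof of Theorem 1

If the windows starting at $t$ and $t+1$ have equal emissions, then $e_{t+R}=e_t$. Tight windows therefore copy a vector of $R$ emissions from one block of periods to the next. We choose the emission rates so that total demand forces the windows to be tight, while the demand of each block imposes a linear condition on the copied vector.

**The rows.** Let $R=2n+2$ and $C=n+1$. For $y\in[0,1]^n$, put $y_{n+1}=1-\frac1n\sum_{j\le n}y_j$ and

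$$z(y)=(1-y_1,y_1,\dots,1-y_{n+1},y_{n+1}).$$

The entries of $z(y)$ are nonnegative and have sum $C$. We call positions $2j-1$ and $2j$ *pair $j$*. With $\mu=(1,2,\dots,2n+1,3n+1)$, we have $\mu\cdot z(y)=\mu_0:=(n+1)^2+n$ for every $y$.

A *row* consists of $c\in\mathbb Z^R$ and $\beta\in\mathbb Z$ with $1\le c_1\le\dots\le c_R$ and $0\le\beta\le c_RC$. Its *increments* are $c_1,c_2-c_1,\dots,c_R-c_{R-1}$. Each row is declared *closed* or *open*.

We represent an integer equation $a\cdot z=b$ that does not involve pair $n+1$ by the two consecutive closed rows

$$(P\mu,\ P\mu_0)\quad\text{and}\quad(P\mu+a,\ P\mu_0+b),\qquad P=2\|a\|_\infty+|b|+1.$$

Their increments and right-hand sides are at least 1. The bound $\beta\le c_RC$ holds because $(3n+1)C-\mu_0=2n^2+n\ge1$.

The list of rows starts with the equations $z_{2j-1}+z_{2j}=1$ for $j=1,\dots,n$. We then translate the instructions in order.

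- For *test*$(\alpha,b)$, add the equation $\sum_j\alpha_jz_{2j}=b$.
- For *binary*$(j)$, add the equation $z_{2j-1}+z_{2j}=1$, and *flag* pair $j$ in the first of its two rows.
- For *release*$(J)$, add one open row with $\beta=0$. Its increments are 0 at the positions $2j$ with $j\in J\cup\{n+1\}$, and 1 elsewhere.

The list ends with the open row $((1,\dots,1),C)$. Denote the rows by $(c_i,\beta_i)$, $i=1,\dots,m$. Let $\nu_i$ be the number of flagged pairs in the first $i$ rows, let $\nu=\nu_m$, and let $H$ be the largest entry of any $c_i$. Define

$$\Lambda=\sum_{i=1}^m c_{iR},\qquad\eta=\frac1{64nH},\qquad\kappa=\frac{\eta}{\nu+1},\qquad\theta=\frac{\kappa}{2\Lambda}.$$

**The instance.** There are $T=mR$ periods, with one *block* of $R$ periods for each row. A block is closed if its row is closed. For $t=(i-1)R+j$, let $\lambda_t$ be the $j$-th increment of $c_i$, so that $\sum_t\lambda_t=\Lambda$. With $c_0$ the zero vector, put

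$$\pi_t=c_{ij}+c_{i-1,R}-c_{i-1,j}\ge1.$$

The emissions are

$$e_t=(x_t+\omega_t)/\pi_t.\tag{10}$$

Here $\omega_t=\kappa$ if $t$ belongs to a flagged pair and $x_t>0$; $\omega_t=I_t$ if $t$ is the last period of a closed block; and $\omega_t=0$ otherwise. A flagged period is never the last of its block. These emissions are fixed-plus-linear, and linear if $\nu=0$.

Demand occurs only in the last periods of blocks, and the cumulative demands are

$$D_{iR}=C\sum_{k<i}c_{kR}+\beta_i-\kappa\nu_i.\tag{11}$$

All demands are nonnegative, because $0\le\beta_i\le c_{iR}C$ and a row with a flagged pair has $\beta_i\ge1>\kappa$.

The window starting at $t$ has cap $C$ if $\lambda_t\ge1$, and cap $2C$ otherwise. No window starts in the last $R-1$ periods. These have $\lambda_t=0$ and are omitted from the weighted sums below. Without releases, all caps therefore equal $C$.

For a given plan, let $z^i$ be the vector of emissions in block $i$. Put $\sigma_t=C-\sum_{\tau=t}^{t+R-1}e_\tau$ and $\Omega_i=\sum_{t\le iR}\omega_t$.

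**Claim 10** *For any production quantities and any numbers $\omega_t$ in (10),*

$$c_i\cdot z^i-\beta_i=I_{iR}+\Omega_i-\kappa\nu_i+\sum_{t\le(i-1)R}\lambda_t\sigma_t,\qquad i=1,\dots,m,\tag{12}$$

$$I_T+\Omega_m+\sum_t\lambda_t\sigma_t=\kappa\nu.\tag{13}$$

**Proof** The window starting at position $j$ of block $k<m$ covers positions $j,\dots,R$ of that block and positions $1,\dots,j-1$ of the next. Hence

$$\sum_{t\text{ in block }k}\lambda_t(C-\sigma_t)=c_k\cdot z^k+(c_{kR}\mathbf 1-c_k)\cdot z^{k+1}.$$

Sum over $k<i$ and add $c_i\cdot z^i$ to both sides. By the definition of $\pi$, the right-hand side becomes $\sum_{t\le iR}\pi_te_t=I_{iR}+D_{iR}+\Omega_i$. The increments of $c_k$ have sum $c_{kR}$, so substituting (11) gives (12). For $i=m$, the left-hand side of (12) is $-\sigma_{T-R+1}$. Since $\lambda_{T-R+1}=1$, we obtain (13). □

A *stretch* is a maximal sequence of consecutive closed blocks.

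**Claim 11** *Suppose that a plan satisfies (2) and exceeds no cap by more than $\theta$. Then any blocks $i,k$ of one stretch satisfy $\|z^i-z^k\|_1\le2\eta$, and $z^k$ satisfies every equation represented in that stretch up to an error $1/(8n)$. Moreover, exactly one period of each flagged pair has positive production.*

**Proof** Write $\sigma_t^+$ and $\sigma_t^-$ for the positive and negative parts of $\sigma_t$. We have $\sum_t\lambda_t\sigma_t^-\le\Lambda\theta=\kappa/2$, so (13) gives

$$\Omega_m+\sum_t\lambda_t\sigma_t^+\le\kappa(\nu+\tfrac12),\qquad\sum_t\lambda_t|\sigma_t|\le\eta.\tag{14}$$

A closed block $i$ has $I_{iR}\le\Omega_m$. By (12) and (14), it satisfies $|c_i\cdot z^i-\beta_i|\le2\eta$.

For $t$ in a closed block, we have $\lambda_t,\lambda_{t+1}\ge1$ and

$$e_{t+R}-e_t=\sigma_t-\sigma_{t+1}.\tag{15}$$

Summing absolute values gives $\|z^i-z^k\|_1\le2\eta$ within a stretch. It follows that $|c_i\cdot z^k-\beta_i|\le2\eta+2H\eta\le4H\eta$. Each equation is the difference of two rows, so its error is at most $8H\eta=1/(8n)$.

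In particular, the emissions of a flagged pair have sum at least $1-1/(8n)>0$. Each of the $\nu$ flagged pairs thus contains a production period. Each such period adds $\kappa$ to $\Omega_m$, so by (14) there is exactly one per pair. □

**From plans to runs.** Let a plan be feasible. Then $\Omega_m\ge\kappa\nu$ by Claim 11, and all terms on the left of (13) are nonnegative. It follows that $I_T=0$, that every closed block ends without stock, that $\Omega_i=\kappa\nu_i$, and that $\sigma_t=0$ whenever $\lambda_t\ge1$. In particular, every $z^i$ has sum $C$.

By (12) and (15), each closed block satisfies $c_i\cdot z^i=\beta_i$ and $z^{i+1}=z^i$. All equations therefore hold exactly in their stretch. The initial rows give pair sums 1 and $\mu\cdot z^1=\mu_0$, so $z^1=z(y)$ for some $y\in[0,1]^n$.

Now let row $i$ belong to *release*$(J)$. If its $j$-th increment is 1, then the window starting at position $j$ has sum $C$. Hence the first $j-1$ entries of $z^i$ and of $z^{i+1}$ have the same sum. All pair sums therefore remain 1, and the pairs outside $J\cup\{n+1\}$ do not change. Finally, one entry of each flagged pair is zero. The entries $z^i_2,z^i_4,\dots,z^i_{2n}$ thus describe a run.

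**From runs to plans.** Given a run, assign to each block the vector $z(y)$ of the current register values. The block of a release gets the values before that release. Let $z_t$ be the entry assigned to period $t$. Windows with $\lambda_t\ge1$ then have sum $C$. The others have sum at most $2C$, because they lie within two blocks.

Put $\omega_t=\kappa$ if $t$ is flagged and $z_t=1$, and $\omega_t=0$ otherwise. Produce $x_t=\pi_tz_t-\omega_t\ge0$. A flagged period has $z_t\in\{0,1\}$, and it produces exactly if $z_t=1$. Claim 10 gives $I_{iR}=c_i\cdot z^i-\beta_i$, which is zero for closed rows and nonnegative for open rows. Hence demand is met, the numbers $\omega_t$ agree with their definition below (10), and $e_t=z_t$. The plan is feasible, which proves (i).

**Proof of (ii) and (iii).** Without releases, all blocks except the last form one stretch. The first block has no flags, so $y(x)_j=z^1_{2j}$ for every plan. A feasible plan has $z^i=z(y(x))$ for all $i$ and no stock at the ends of blocks. By (10), it is determined by $y(x)$. Together with the two directions above, this proves (ii).

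If all test data are in $\{0,\pm1\}$, then $H=O(n)$, $\Lambda\le mH$ and $\nu\le m$. The data are then of the stated size, and all demands are multiples of $\kappa$, where $1/\kappa$ is a polynomially bounded integer. Moreover, $\theta/C\ge T^{-\gamma}$ for a constant $\gamma$, so Claim 11 applies to every $(1+T^{-\gamma})$-feasible plan. It gives the bound for the tests. In a block where pair $j$ is flagged, entry $2j$ is within $1/(8n)$ of 0 or 1. It differs from $z^1_{2j}$ by at most $2\eta\le1/(8n)$. This proves (iii). □

## B Proof of Theorem 3(d)

Take the instance from the proof of Theorem 3(c), with the notation of Appendix A. Remove the holding emissions. Before each block, insert a *credit period* with demand 1, net emission rate $-C$ and no production costs. Use windows of length $R+1$ with cap zero. Each new window consists of one credit period and an original window, and every original window occurs in this way.

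Put $\xi=\theta/(C+3m+1)$. Charge unit holding costs $n/\xi$ at the end of each credit period and each block. A feasible plan of the original instance has no stock at the ends of blocks. Producing one unit in each credit period extends it to a feasible plan of the new instance with the same costs. The new optimal costs are thus at most the minimum number of true variables.

Conversely, consider a feasible plan of the new instance with costs at most $n$. Its stock is at most $\xi$ wherever holding costs are charged, so each credit period produces between $1-\xi$ and $1+\xi$. Delete the credit periods and produce $m\xi$ extra units in the first period, which has no set-up cost. The stock at the end of each block now lies in $[0,(2m+1)\xi]$, so the original demand is met.

An original window contains one block end, and all original emission rates are at most 1. Its emissions are therefore at most

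$$C(1+\xi)+m\xi+(2m+1)\xi=C+\theta.$$

By Claim 11, all tests hold up to an error $1/(8n)$. As in the proof of (c), the paid set-ups form a satisfying assignment.

If a plan costs more than $n$, we set all variables to true instead. Every feasible plan thus yields a satisfying assignment whose number of true variables is at most the costs of the plan. The new horizon is polynomial in the size of the formula, so the lower bound carries over. □
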